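\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ed}{\operatorname{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{toprove}{Fact to be proven}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Asymptotically exact index policies\\ for optimal sequential allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

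\begin{abstract}
We study the undiscounted multi-armed bandit problem with a known horizon $T$, a fixed number of arms and independent priors. Gittins' index theorem does not apply to it. Lai [\emph{Ann. Statist.} \textbf{15} (1987) 1091--1114] showed that in regular models an index policy comes within $o((\log T)^2)$ of the best possible total expected reward. We construct an index policy for which this difference, without any normalization, tends to zero at a polynomial rate. As in \texttt{kl-UCB}, the index of an arm is computed from its empirical mean, its number of pulls and the current round. The result holds for one-parameter exponential families, under a moment condition and a smoothness condition on the priors. It covers Bernoulli rewards with uniform priors and Gaussian rewards with Gaussian priors. It rests on a reduction that needs only these two conditions and also applies to a class of Dirichlet process priors: up to a vanishing loss, the bandit problem is solved by one-armed stopping problems followed by a single two-armed problem.
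\end{abstract}

\section{Introduction}

The subject of this paper is the multi-armed bandit problem in its oldest form. A player has $T$ rounds to spend on $K$ sources of random rewards, called arms. Arm $a$ delivers rewards with an unknown distribution $\nu_a$. Each round yields one reward from one arm, and the player wants the expected sum of the rewards to be as large as possible.

In the clinical trials that motivated \citet{Tho33}, the arms are treatments and the sum counts the patients who recover. Once a prior is placed on each $\nu_a$, there is a best possible design. It solves a dynamic program which, for binary responses, has of the order of $T^{2K}$ states. One would much prefer an \emph{index policy}, which gives each arm a score based on its own observations and on the current round, and pulls an arm with the highest score. The question is how many recoveries such a policy has to give up.

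When rewards are discounted geometrically, the answer is none \citep{Git79,Whi80,Web92}. This exact optimality is specific to geometric discounting \citep[Chapter~6]{BF85}. For a finite horizon, \citet{BJK56} solved the problem of one unknown arm against a known one. The resulting finite-horizon index has been proposed as a heuristic for several unknown arms \citep{Nin11,Kau18}. It is not Bayes optimal, although it has good regret guarantees for Gaussian rewards \citep{Lat16}. Indices of this kind are close to upper confidence bounds \citep{CL87,Rus21}.

Upper confidence bounds have in turn a complete first-order theory. \citet{CGMMS13} showed that indices based on the Kullback--Leibler divergence attain the lower bounds of \citet{LR85} and \citet{BK96}, for one-parameter exponential families and for finitely supported rewards in $[0,1]$. On the Bayesian side, write $R_T(\pi)$ for the regret of a policy $\pi$ averaged over the prior and $R_T^\star$ for its infimum. For exponential families and regular priors, \citet{Lai87} proved that $R_T^\star$ is equivalent to a multiple of $(\log T)^2$, and that an upper confidence bound policy satisfies
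\begin{equation}\label{eq:lai}
R_T(\pi)-R_T^\star=o\bigl((\log T)^2\bigr).
\end{equation}
\citet{AKKCS23} give finite-time bounds of order $(\log T)^2$ on the Bayes regret. Other comparisons with the Bayes optimum are multiplicative: \citet{GM13} approximate the optimal reward within a constant factor, and \citet{SV26} show that Thompson sampling makes at most twice the optimal expected number of suboptimal pulls.

We show in this paper that the right-hand side of \eqref{eq:lai} can be replaced by a quantity that vanishes. Suppose that $K$ is fixed, that $T$ is known, and that the rewards belong to a one-parameter exponential family. Suppose also that the priors are independent and satisfy the moment and smoothness conditions of Section~\ref{sec:ass}. We then construct an index policy such that
\begin{equation}\label{eq:main}
R_T(\pi)-R_T^\star=O(T^{-\beta})\qquad\text{for every }\beta<1/60
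\end{equation}
(Theorem~\ref{thm:index}). This policy therefore reproduces every term of the optimal regret, the constant term included. In a large enough trial, solving the full $K$-armed dynamic program would gain an arbitrarily small fraction of one recovery.

The result has two sources. \citet[Section~3.1]{CGMMS13} explain their bounds by comparing the bandit problem with tests of a single arm against a given level. We first determine what must be added to this picture to make it exact. One-armed rules can be followed for $T^{0.9}$ rounds at a vanishing cost, and afterwards only one pair of arms needs to be treated jointly (Theorem~\ref{thm:generic}). This reduction does not require a parametric model. The second source is that an index may read the clock, as the \texttt{kl-UCB} index does through its confidence level. The clock has a different role here. When only two arms compete, the number of rounds that one of them did not receive is essentially the sample size of the other. In a one-parameter family, the rival's state then has a single unknown coordinate, and the break-even value of this coordinate is an index.

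Several ingredients are borrowed. Prevailing charges are due to \citet{Web92}, and their use as an upper bound when the index theorem fails is akin to the use of Whittle's integral by \citet{BS13}. The recursion that gives the monotonicity of two-armed decisions goes back to \citet{Ber72}. Comparing the empirical mean of a leader with the score of a challenger comes from \citet{LR85}. Switching between two indices appears, for another purpose, in \citet{GHMS22}. The importance of the clock for anytime frequentist guarantees is studied by \citet{GK26}. The main new step is a modification of an arbitrary near-optimal policy that makes it begin like the one-armed index policy, at a vanishing cost.

\subsection*{Outline}
Section~\ref{sec:setup} gives the model and the assumptions. Section~\ref{sec:generic} describes a generic two-stage algorithm and reduces its analysis to three facts. Section~\ref{sec:exp} turns it into an index policy for exponential families, and Section~\ref{sec:bounded} applies the generic form to bounded rewards. The remaining proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

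\section{Setup and notation}\label{sec:setup}

There are $K\ge2$ arms. Their distributions $\nu_1,\dots,\nu_K$ over $\R$ are drawn independently from known priors $\Pi_1,\dots,\Pi_K$, which do not depend on $T$. We write $\Ed(\nu)$ for the mean of $\nu$, and set $\mu_a=\Ed(\nu_a)$ and $\mu^\star=\max_a\mu_a$. Given the distributions, the variables $X_{a,n}$, $n\ge1$, are independent, with $X_{a,n}\sim\nu_a$. The $n$th pull of arm $a$ yields $X_{a,n}$, so that all policies are defined on the same probability space. Policies may be randomized and may depend on $T$ and on the priors.

The arm pulled at round $t$ is $A_t$, the history after $t$ rounds is $\cF_t$, and $N_a(t)$ is the number of pulls of $a$ in these rounds. We let $\hmu_{a,n}$ be the average of $X_{a,1},\dots,X_{a,n}$, let $\cF_{a,n}$ be the $\sigma$-algebra that they generate, and put $\hmu_a(t)=\hmu_{a,N_a(t)}$. The notation $\E[\xi;\cE]$ stands for $\E[\xi\ind_\cE]$.

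\subsection{Bayes regret and the distance to the optimum}

The expected total reward and the Bayes regret of a policy $\pi$ are
\[
J(\pi)=\E\Bigl[\sum_{a}\mu_aN_a(T)\Bigr],\qquad R_T(\pi)=T\,\E[\mu^\star]-J(\pi).
\]
With $J^\star=\sup_\pi J(\pi)$, the quantity in \eqref{eq:main} is $R_T(\pi)-R_T^\star=J^\star-J(\pi)$. The Bayes regret is the prior average of the frequentist regret $R_T(\pi;\nu)$ on the instance $\nu=(\nu_1,\dots,\nu_K)$.

\subsection{Assumptions on the priors}\label{sec:ass}

Let $H^2(\nu,\nu')=\int(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'})^2$ be the squared Hellinger distance. We assume the following for every arm $a$.
\begin{itemize}
\item[(A1)] $\E|X_{a,1}|^q<\infty$ for all $q\ge1$.
\item[(A2)] There is a constant $L$ with the following property. For each $0<y\le1/2$, there are two random distributions $\nu,\nu'$, both with law $\Pi_a$, and an event $\Omega_y$ of probability at least $1-Ly$, such that
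\[
\Ed(\nu')=\Ed(\nu)+y\ \text{ on }\Omega_y,\qquad
\E\bigl[H^2(\nu,\nu');\Omega_y\bigr]\le Ly^2\log(1/y).
\]
\end{itemize}
Condition (A2) says that a small shift of the mean changes neither the prior nor the observations very much. It implies that the laws of $\mu_a$ and $\mu_a+y$ are within $Ly$ in total variation. In particular $\P\{z<\mu_a\le z+y\}\le Ly$, so $\mu_a$ has a density $p_a\le L$. Moreover $\|p_a-p_a(\cdot+y)\|_1\le2Ly$, so we may take $p_a$ with total variation at most $2L$.

\subsection{One-armed indices}

For $0\le n<T$, define
\begin{equation}\label{eq:G}
G_{a,n}=\operatorname*{ess\,sup}_{n<\tau\le T}\frac{\E[\mu_a(\tau-n)\mid\cF_{a,n}]}{\E[\tau-n\mid\cF_{a,n}]},
\end{equation}
where $\tau$ ranges over stopping times of $(\cF_{a,k})_k$. We fix a version of $G_{a,n}$ as a measurable function of $X_{a,1},\dots,X_{a,n}$. This is the index of \citet{BJK56} with $T-n$ pulls to go. Note that $n$ is the number of pulls of the arm, not the current round.

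Let $\pi^G$ be the policy that picks $A_{t+1}$ to maximize $G_{a,N_a(t)}$. Throughout the paper, ties between indices go to the most pulled arm, and then to the smallest label.

\section{The \texttt{Runoff} algorithm}\label{sec:generic}

The algorithm uses a switching time, a retirement threshold and a block length,
\[
t_0=\lceil T^{0.9}\rceil,\qquad B=\lceil T^{0.72}\rceil,\qquad m=\lceil T^{0.7}\rceil .
\]
We always take $T$ large. An arm is a \emph{survivor} if $N_a(t_0)\ge B$, and is \emph{retired} otherwise. There is at least one survivor, since $t_0/K\ge B$. Let $\Omega_3$ be the event that at least three arms satisfy $N_a(t_0)\ge m/K$. We say that there is a \emph{runoff} if there are exactly two survivors and $\Omega_3$ does not occur.

A \emph{block strategy} for two survivors first pulls each of them until its count is a multiple of $m$. It then repeatedly selects one of the two and pulls it $m$ times in a row, the last block being cut at round $T$. Given $\cF_{t_0}$, a Bayes optimal block strategy is obtained by backward induction in a two-armed problem.

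\begin{algo}[\texttt{Runoff}, generic form]\label{alg:generic}\leavevmode
\begin{enumerate}
\item In rounds $1,\dots,t_0$, follow $\pi^G$.
\item If there is a runoff, play a Bayes optimal block strategy for the two survivors.
\item Otherwise, pull survivors in any manner until round $T$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:generic}
Let $K$ be fixed and let the independent priors satisfy \textup{(A1)} and \textup{(A2)}. For every $\beta<1/60$ there is a constant $C$, depending only on $\beta$, $K$ and the priors, such that for all large $T$ every policy $\pi$ of the form of Algorithm~\ref{alg:generic} satisfies
\[
0\le R_T(\pi)-R_T^\star\le C\,T^{-\beta}.
\]
\end{theorem}

\subsection{General analysis of performance}

We restrict the class of policies in steps. Let $J_0$ be the supremum of $J$ over the policies that follow $\pi^G$ during the first $t_0$ rounds. Let $J_1$ be the supremum over those which, in addition, pull only survivors afterwards. Finally, let $S$ be the difference between the largest and the smallest mean of a survivor. The following statements are proved in Appendix~\ref{app:A} for every $\beta<1/60$.

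\begin{toprove}\label{fact1}
The first stage is almost free: $J^\star-J_0=O(T^{-\beta})$.
\end{toprove}
\begin{toprove}\label{fact2}
Retirement is almost free: $J_0-J_1=O(T^{-\beta})$.
\end{toprove}
\begin{toprove}\label{fact3}
Survivors have close means: $T\,\E[S;\Omega_3]+m\,\E[S]=O(T^{-\beta})$.
\end{toprove}

The last fact has a simple interpretation. An arm that has been pulled $n$ times without being the best typically has a mean within $n^{-1/2}$ of $\mu^\star$. The presence of $j$ such arms has probability about $n^{-j/2}$, and a careless choice between them costs at most about $Tn^{-1/2}$. For $n$ close to $T$, the product does not vanish when $j=1$, but it does when $j=2$. This is why the algorithm treats pairs carefully and ignores triples.

\begin{proof}[Proof of Theorem~\ref{thm:generic} from the three facts]
Let $\pi'$ belong to the class defining $J_1$. We compare it with $\pi$ conditionally on $\cF_{t_0}$. With one survivor, the two policies coincide. On $\Omega_3$, their values of $\sum_a\mu_aN_a(T)$ differ by at most $TS$. The remaining case is a runoff.

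In a runoff, a block strategy can imitate $\pi'$ as follows. It runs $\pi'$ internally and answers its requests with stored rewards. Whenever the requested arm has no unused reward in store, it pulls a new block of that arm. The actual count of each arm never exceeds its internal count rounded up to a multiple of $m$. The two final allocations have the same total, so they differ by less than $m$ on each arm, and the imitation loses at most $mS$. The block strategy used by $\pi$ is at least as good in conditional expectation. Hence $J_1-J(\pi)\le T\,\E[S;\Omega_3]+m\,\E[S]$, and the three facts conclude the proof.
\end{proof}

\section{Rewards in a one-parameter exponential family}\label{sec:exp}

Suppose now that all the priors are carried by the same regular exponential family, with densities $\exp(x\theta-\phi(\theta))$ with respect to a measure on $\R$. The mean $\mu=\phi'(\theta)$ ranges over an open interval $I$. We write $\theta(\mu)$ for the increasing inverse map and $\nu^\mu$ for the distribution with mean $\mu$. By sufficiency, $G_{a,n}$ is a function of $\hmu_{a,n}$.

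If $p_a$ has bounded variation, a maximal coupling of $\mu_a+y$ with $\mu_a$ fails with probability $O(y)$. Condition (A2) then holds as soon as
\[
\int\min\{p_a(\mu),p_a(\mu+y)\}\,H^2(\nu^\mu,\nu^{\mu+y})\dd\mu=O\bigl(y^2\log(1/y)\bigr).
\]
Both (A1) and (A2) therefore hold in the following cases.

\begin{example}[Bernoulli distributions]
Any prior density of bounded variation on $[0,1]$ is allowed, in particular a Beta density with both parameters at least $1$. Indeed, $H^2(\nu^\mu,\nu^{\mu+y})\le y^2/(\mu+y)+y^2/(1-\mu)$, whose integral over $[0,1-y]$ is $2y^2\log(1/y)$.
\end{example}
\begin{example}[Gaussian distributions with known variance $\sigma^2$]
Nondegenerate Gaussian priors are allowed, since $H^2(\nu^\mu,\nu^{\mu+y})\le y^2/(4\sigma^2)$.
\end{example}
\begin{example}[Poisson distributions]
Gamma priors with shape parameter at least $1$ are allowed, since $H^2(\nu^\mu,\nu^{\mu+y})\le y^2/(\mu+y)$.
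\end{example}
\begin{example}[Compactly supported priors]
In any regular family, any density of bounded variation supported in a compact subset of $I$ is allowed. On such a set, $H^2(\nu^\mu,\nu^{\mu+y})=O(y^2)$.
\end{example}

\subsection{The \texttt{runoff-index} algorithm}

An arm does not know which arm is its rival. We therefore use the average prior, with density $\bar p=K^{-1}\sum_ap_a$, for both arms of a runoff. When the priors are identical, this is the true prior.

A \emph{state} is a pair $s=(n,x)$ formed by a count and an empirical mean. Its posterior has density proportional to
\[
\bar p(\mu)\exp\bigl\{n\bigl(x\,\theta(\mu)-\phi(\theta(\mu))\bigr)\bigr\}.
\]
We restrict $x$ to the set $\cX_n$ on which this function, multiplied by $1+|\mu|$, is integrable. By convexity, $\cX_n$ is an interval. By Fubini's theorem, it contains the empirical mean almost surely. Let $\bar\mu(s)$ be the posterior mean, and let $s_+$ be the random state reached after $m$ more observations from the predictive law.

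With $h\ge1$ rounds to go and $k=\min(m,h)$, the two-armed block problem is solved by
\[
Q_h(s,s')=k\,\bar\mu(s)+\E\,V_{h-k}(s_+,s'),\qquad
V_h(s,s')=\max\{Q_h(s,s'),Q_h(s',s)\},
\]
starting from $V_0=Q_0=0$. The advantage of giving the next block to the first arm is $\Delta_h(s,s')=Q_h(s,s')-Q_h(s',s)$. Define the break-even value
\[
u_h(n,x,n')=\inf\bigl\{x'\in\cX_{n'}:\ \Delta_h\bigl((n,x),(n',x')\bigr)\le0\bigr\},
\qquad\inf\emptyset=+\infty .
\]
It is the empirical mean that a rival with $n'$ observations needs in order to deserve the next block.

\begin{algo}[\texttt{runoff-index}]\label{alg:index}
For $t=0,\dots,T-1$ and each arm $a$, set $n=N_a(t)$ and $n'=m\lfloor(t-n)/m\rfloor$. Define $U_a(t)$ by the first line that applies:
\[
U_a(t)=
\begin{cases}
G_{a,n}&\text{if }t<t_0,\\
-\infty&\text{if }n<B,\\
+\infty&\text{if $n$ is not a multiple of }m,\\
\hmu_a(t)&\text{if }n\ge n',\\
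u_{T-t}\bigl(n,\hmu_a(t),n'\bigr)&\text{otherwise.}
\end{cases}
\]
Pull an arm $A_{t+1}$ that maximizes $U_a(t)$.
\end{algo}

Once $T$ and the priors are fixed, $U_a(t)$ is a deterministic function of $(t,N_a(t),\hmu_a(t))$. It uses neither the rewards nor the counts of the other arms.

\subsection{Regret analysis}

\begin{theorem}\label{thm:index}
Let $K$ be fixed. Assume that the arms belong to a regular one-parameter exponential family, with independent priors satisfying \textup{(A1)} and \textup{(A2)}. For every $\beta<1/60$ there is a constant $C$, depending only on $\beta$, $K$ and the priors, such that for all large $T$ the index policy $\pi^U$ of Algorithm~\ref{alg:index} satisfies
\[
0\le R_T(\pi^U)-R_T^\star\le C\,T^{-\beta}.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:B}. Its key point is that $\Delta_h$ is monotone in each empirical mean, so that the comparison of two indices reproduces the optimal two-armed decision.

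The theorem also has a frequentist reading: the regret function of $\pi^U$ cannot be improved everywhere, even by a small constant.

\begin{corollary}\label{cor:adm}
Under the assumptions of Theorem~\ref{thm:index}, let $T$ be large and let $\pi$ be any policy such that $R_T(\pi;\nu)\le R_T(\pi^U;\nu)$ for all instances $\nu$. Then the instances on which $\pi$ saves more than $T^{-\beta/2}$ have prior probability at most $CT^{-\beta/2}$.
\end{corollary}

Indeed, the saving is nonnegative and its prior mean is at most $CT^{-\beta}$, so Markov's inequality applies.

\section{Bounded rewards}\label{sec:bounded}

Theorem~\ref{thm:generic} is not limited to parametric models. Consider rewards in $[0,1]$ and a Dirichlet process prior whose finite base measure $\alpha$ satisfies $\alpha\{0\}\ge1$ and $\alpha\{1\}\ge1$. Finitely supported rewards with a Dirichlet prior correspond to a finitely supported $\alpha$.

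\begin{corollary}
For a fixed number of arms with independent priors of this form, Algorithm~\ref{alg:generic} satisfies $R_T(\pi)-R_T^\star=O(T^{-\beta})$ for every $\beta<1/60$.
\end{corollary}

\begin{proof}
Condition (A1) is immediate. Write $\nu=w\operatorname{Ber}(v)+(1-w)\widetilde\nu$, where $w=\nu\{0,1\}$ and $\widetilde\nu$ is carried by $(0,1)$. The variable $v$ is independent of $(w,\widetilde\nu)$ and has a Beta density of bounded variation. Also $\E[1/w]<\infty$, because $\alpha\{0,1\}\ge2$.

Keep $(w,\widetilde\nu)$ fixed and couple $v+y/w$ maximally with a copy $v'$ of $v$. When the coupling succeeds, the mean increases by $y$. It fails with probability $O(y\,\E[1/w])$. Furthermore $H^2(\nu,\nu')=wH^2(\operatorname{Ber}(v),\operatorname{Ber}(v'))$. By the computation of Example~1, its expectation on the success event is $O(y^2\log(1/y)\,\E[1/w])$. This proves (A2).
\end{proof}

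Here the state of a rival is not described by one number, and we do not claim that the second stage is an index policy.

\section{Conclusion}

In regular one-parameter models with independent priors, the finite-horizon bandit problem admits an index policy whose total loss, relative to the exact Bayes solution, tends to zero. More generally, under (A1) and (A2), no more than two arms ever need to be considered jointly to reach this accuracy.

These are structural and asymptotic statements. The exponent $1/60$ has not been optimized, and the thresholds are not meant as a practical tuning. The horizon is known and $K$ is fixed. Optimality is measured on average over the prior; we have not proved a Lai--Robbins bound for $\pi^U$ at each instance. We expect, but have not proved, that an index which ignores the clock cannot achieve a vanishing loss.

\appendix
\section{Proofs of the three facts}\label{app:A}

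\subsection{Conventions}

Fix a small $\eps>0$. Put $\delta_u=T^\eps/\sqrt u$ for $u>0$, and $\delta_0=\infty$. We write $u\lesssim v$ if $u\le CT^{c\eps}v$ for all large $T$, where $c$ is a numerical constant and $C$ depends on $\eps$, $K$ and the priors. Logarithmic factors are thus absorbed. Since $\eps$ is arbitrary, it suffices to bound the quantity in each fact by $\lesssim T^{-1/60}$. A quantity is \emph{negligible} if it is $O(T^{-q})$ for all $q$. We drop the subscript $a$ when only one arm is involved.

Let $\cG$ be the event on which
\[
|G_{a,n-1}-\mu_a|\le\delta_n\quad\text{and}\quad|\hmu_{a,n}-\mu_a|\le\delta_n
\qquad\text{for all $a$ and }1\le n\le T.
\]

\begin{lemma}\label{lem:good}
The complement of $\cG$ has negligible probability.
\end{lemma}

\begin{proof}
Set $\hmu_0=0$. By (A1) and the Marcinkiewicz--Zygmund inequality applied given $\nu$, we have $\E|\hmu_n-\mu|^q\le C_q(n+1)^{-q/2}$ for $q\ge2$. Let $\zeta=\delta_{n+1}/3$ and $\xi=(|\hmu_n-\mu|-\zeta)^+$. Then $\P\{\xi>0\}$ and $\E\xi$ are negligible, uniformly in $n\le T$. Each ratio in \eqref{eq:G} is within $\zeta+T\,\E[\xi\mid\cF_n]$ of $\hmu_n$. By Markov's inequality, $|G_n-\mu|\le3\zeta$ outside an event of negligible probability. A union bound concludes.
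\end{proof}

Since $|G_n|\le T\,\E[|\mu|\mid\cF_n]$, all the variables below have second moments bounded by a power of $T$. By the Cauchy--Schwarz inequality, their expectations off $\cG$ are negligible, and we omit them. We will often bound a variable on $\cG$, drop the indicator of $\cG$, and then \emph{integrate out} a mean $\mu_c$. This refers to the inequality
\[
\E f(\mu_c,Y)\le L\,\E\int f(z,Y)\dd z,
\]
valid for $f\ge0$ when $Y$ depends only on the other arms.

\subsection{Prevailing charges}

For one arm and $0\le n<T$, define the \emph{charge} of pull number $n+1$ as $g_n=\min_{k\le n}G_k$. Set
\[
\gamma=g_{T-1},\qquad Z=(\mu-\gamma)^+,\qquad
W_n=\E\Bigl[\sum_{k=n}^{T-1}(\mu-g_k)\Bigm|\cF_n\Bigr],\qquad W_T=0 .
\]
Call $n$ a \emph{renewal time} if $n=0$, $n=T$, or $G_n<g_{n-1}$. Let $\sigma_n$ be the first renewal time that is at least $n$. The charge is constant between renewal times.

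\begin{lemma}[after \citealp{Web92}]\label{lem:weber}\leavevmode
\begin{itemize}
\item[(i)] For every $\lambda\in\R$, the stopping time $\#\{n<T:g_n>\lambda\}$ maximizes $\E[(\mu-\lambda)\tau]$ over the stopping times $0\le\tau\le T$.
\item[(ii)] We have $W_n=\E\bigl[\sum_{k=n}^{\sigma_n-1}(\mu-g_k)\bigm|\cF_n\bigr]\ge0$. In particular, $W_n=0$ at renewal times.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the problem of maximizing $\E[(\mu-\lambda)(\tau-n)\mid\cF_n]$ over $n\le\tau\le T$, for an $\cF_n$-measurable price $\lambda$. By \eqref{eq:G}, the value of continuing at time $k$ has the sign of $G_k-\lambda$, while stopping has value zero. By backward induction, every rule that continues when $G_k>\lambda$ and stops when $G_k<\lambda$ is optimal. This gives (i).

Now take $\lambda=g_n\le G_n$. It is optimal to continue until the first renewal time after $n$. The value of doing so is nonnegative, and it is zero if $G_n=g_n$. Thus every complete stretch between two renewal times contributes zero to $W_n$, and an initial incomplete stretch contributes a nonnegative amount. This gives (ii).
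\end{proof}

The next lemma expresses that the charges behave as upper confidence bounds.

\begin{lemma}\label{lem:ucb}
We have $\E Z^2\lesssim1/T$. Moreover, for $T^{1/3}\le n<T$ and $z\ge0$,
\begin{equation}\label{eq:early}
\P\{g_n\le\mu+z\}\lesssim\sqrt{n/T}+nz^2 .
\end{equation}
\end{lemma}

\begin{proof}
For an adapted nonincreasing sequence $(f_n)_{n<T}$, the variable $\tau_\lambda=\#\{n<T:f_n>\lambda\}$ is a stopping time, and
\[
\int_\R\bigl\{(\lambda-\mu)^+\tau_\lambda+(\mu-\lambda)^+(T-\tau_\lambda)\bigr\}\dd\lambda
=\frac12\sum_{n<T}(f_n-\mu)^2 .
\]
The integrand equals $T(\mu-\lambda)^+-(\mu-\lambda)\tau_\lambda$. By Lemma~\ref{lem:weber}(i), its expectation is smallest for $f=g$, whatever $\lambda$. Take $f_n=\min_{k\le n}(G_k+\delta_{k+1})$, for which $0\le f_n-\mu\le2\delta_{n+1}$ on $\cG$. It follows that $\sum_n\E(g_n-\mu)^2\lesssim1$. Since $(\mu-g_n)^+$ is nondecreasing in $n$, we get $\E[((\mu-g_j)^+)^2]\lesssim1/T$ for $j=\lfloor T/2\rfloor$. On $\cG$ we have $Z\le(\mu-g_j)^++\delta_j$, which proves the first claim.

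For the second, put $y=\max\{z,(nT)^{-1/4}\}$. We may assume $y\le1/4$, as the bound is otherwise trivial. Use the coupling of (A2) with shift $2y$. On $\Omega_{2y}$, the set of samples $F=\{g_n\le\Ed(\nu)+y\}$ is also $\{g_n\le\Ed(\nu')-y\}$. The Hellinger distance bounds the difference of the square roots of two probabilities, and its square is subadditive over products. Hence
\[
\nu^{\otimes n}(F)\le2\,\nu'^{\otimes n}(F)+2nH^2(\nu,\nu').
\]
Taking expectations,
\[
\P\{g_n\le\mu+y\}\le2Ly+2\,\P\{Z\ge y\}+8Lny^2\log\frac1{2y}
\lesssim y+\frac1{Ty^2}+ny^2 .
\]
Finally $y\le ny^2$, because $y\ge(nT)^{-1/4}\ge1/n$. The choice of $y$ gives \eqref{eq:early}.
\end{proof}

\subsection{An accounting identity and the policy $\pi^G$}

Let $M=(M_a)$, with all $M_a\le T$, be the vector of counts of some policy at a stopping time of its history. The total $|M|=\sum_aM_a$ may exceed $T$. If an event $\cE$ is known at that time, then $\cE\cap\{M_a=n\}$ is determined by $\cF_{a,n}$, the other arms and the auxiliary randomization. By independence, conditional expectations given $\cF_{a,n}$ of variables of arm $a$ may therefore be evaluated at $n=M_a$ on $\cE$. We call this optional sampling. Together with $W_{a,0}=0$, it gives
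\[
\E[\mu_aM_a]=\E\Bigl[\sum_{k<M_a}g_{a,k}-W_{a,M_a}\Bigr].
\]
Let $\Lambda$ be the $T$th largest of the $KT$ charges $g_{a,k}$. The sum of the $T$ largest charges is $T\Lambda+\sum_{a,k}(g_{a,k}-\Lambda)^+$; let $\bar J$ be its expectation. Define
\[
D_a(n)=\sum_{k<n}(\Lambda-g_{a,k})^++\sum_{n\le k<T}(g_{a,k}-\Lambda)^++W_{a,n},
\qquad D(M)=\sum_aD_a(M_a).
\]
Summing over the arms yields
\begin{equation}\label{eq:identity}
\E\Bigl[\sum_a\mu_aM_a\Bigr]=\bar J+\E\bigl[(|M|-T)\Lambda\bigr]-\E\,D(M).
\end{equation}
The merit of this identity is that $D(M)\ge0$ on every sample path.

In the rest of this appendix, $A_t$ and $N_a(t)$ refer to $\pi^G$. When all arms are at renewal times, indices and charges coincide, and $\pi^G$ selects an arm of maximal charge. The index of this arm does not fall below that charge before its next renewal time, so the arm is pulled until then. Two properties follow. After round $t$, every arm except possibly $A_t$ is at a renewal time. Moreover, the charges are paid in nonincreasing order.

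Let $\Lambda_t$ be the charge paid at round $t$. After round $t$, paid charges are at least $\Lambda_t$ and unpaid ones are at most $\Lambda_t$. Also $\Lambda_t\ge\Lambda_T=\Lambda\ge\gamma_a$ for all $a$, since arm $a$ alone has $T$ charges that are at least $\gamma_a$. If $N_a(t)=n\ge1$, then $\Lambda_t\le G_{a,n-1}$. If in addition $a\ne A_t$, then $G_{a,n}=g_{a,n}\le\Lambda_t$. Therefore, on $\cG$,
\begin{align}
\mu_a-Z_a\le\Lambda_t&\le\mu_a+\delta_{N_a(t)}&&\text{for all }a,\label{eq:one}\\
|\mu_c-\Lambda_t|&\le\delta_{N_c(t)}&&\text{for all }c\ne A_t.\label{eq:two}
\end{align}

Let $a^\star$ be the best arm, which is almost surely unique. By \eqref{eq:one}, if $a^\star=a$ and an arm $c\ne a$ is pulled an $n$th time, then $0\le\mu_a-\mu_c\le Z_a+\delta_n$. Integrating out $\mu_c$ and using Lemma~\ref{lem:ucb}, we obtain, for $t\le T$,
\begin{align}
R_T(\pi^G)&\lesssim\sum_a\sum_{n\le T}\E(Z_a+\delta_n)^2\lesssim1,\label{eq:regG}\\
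\E\Bigl[Z_{a^\star}\sum_{c\ne a^\star}N_c(t)\Bigr]
&\lesssim\sum_a\sum_{n\le t}\E\bigl[Z_a(Z_a+\delta_n)\bigr]\lesssim\sqrt{t/T}.\label{eq:cross}
\end{align}

\subsection{Proof of Fact~\ref{fact1}}

Let $\pi$ be any policy with $J(\pi)\ge J(\pi^G)$, and let $N^\pi$ be its final vector of counts. By \eqref{eq:regG}, $R_T(\pi)\lesssim1$. We construct a policy $\pi'$ that follows $\pi^G$ for $t_0$ rounds and satisfies $J(\pi)-J(\pi')\lesssim T^{-1/60}$.

\paragraph{Step 1: the modified policy.}
Let $t_1=\lceil T^{0.95}\rceil$. Let $\rho$ be the first $t\ge t_0$ such that all arms are at renewal times after $t$ rounds of $\pi^G$, with $\rho=\infty$ if there is none. Put $\cE=\{\rho\le t_1\}$.

The policy $\pi'$ follows $\pi^G$ up to round $\min(\rho,t_1)$. On $\cE^c$ it keeps following $\pi^G$. On $\cE$ it starts an internal run of $\pi$ from the first round. It answers a request with a reward already observed whenever possible, and by an actual pull otherwise. It stops after $T$ actual rounds.

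If the internal run were allowed to finish, the counts on $\cE$ would be $M_a=\max\{N_a^\pi,N_a(\rho)\}$. Then $|M|=T+d$ with $d=\sum_a(N_a(\rho)-N_a^\pi)^+$. On $\cE^c$, put $M=N(T)$ and $d=0$. The $d$ pulls that $\pi'$ omits have means at most $\mu^\star$, and $\mu^\star-\Lambda\le Z_{a^\star}$. So \eqref{eq:identity} gives
\[
J(\pi')\ge\bar J-\E\,D(M)-\E[dZ_{a^\star}],\qquad J(\pi)=\bar J-\E\,D(N^\pi).
\]
On $\cE$ we have $D_a(M_a)\le D_a(N_a^\pi)$ for every $a$. Indeed, if $M_a\ne N_a^\pi$, then $M_a=N_a(\rho)>N_a^\pi$. The first sum in $D_a(M_a)$ vanishes, because $\pi^G$ only pays charges that are at least $\Lambda$. The second sum is nonincreasing in $n$. The last term vanishes, because $M_a$ is a renewal time. On $\cE^c$ we simply use $D(N^\pi)\ge0$. Hence
\begin{equation}\label{eq:surgery}
J(\pi)-J(\pi')\le\E[dZ_{a^\star}]+\E\bigl[D(N(T));\cE^c\bigr].
\end{equation}

\paragraph{Step 2: the omitted pulls.}
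We have
\[
d\le\sum_{c\ne a^\star}N_c(t_1)+t_1\ind\{N^\pi_{a^\star}<t_1\}.
\]
By \eqref{eq:cross}, the sum contributes $\lesssim\sqrt{t_1/T}$ to $\E[dZ_{a^\star}]$. Let $\Gamma$ be the difference between the two largest means. Then
\[
\E\bigl[Z_{a^\star};N^\pi_{a^\star}<t_1\bigr]
\le\E\bigl[\Gamma;N^\pi_{a^\star}<t_1\bigr]+\E\bigl[Z_{a^\star};\Gamma<Z_{a^\star}\bigr]
\le\frac{R_T(\pi)}{T-t_1}+KL\sum_a\E Z_a^2\lesssim\frac1T,
\]
where we integrated out the second largest mean, summing over its possible labels. Altogether,
\[
\E[dZ_{a^\star}]\lesssim\sqrt{t_1/T}\lesssim T^{-1/40}.
\]

\paragraph{Step 3: a pathwise bound on the loss of $\pi^G$.}
Write $A=A_T$ and $N_a=N_a(T)$, and let $\sigma$ be the first renewal time of $A$ that is at least $N_A$. The policy $\pi^G$ pays the $T$ largest charges, so $D(N(T))=W_{A,N_A}$. The charges $g_{A,k}$ with $N_A-1\le k<\sigma$ all equal $\Lambda$. By Lemma~\ref{lem:weber}(ii) and optional sampling,
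\begin{equation}\label{eq:over}
\E\bigl[D(N(T));\cE^c\bigr]=\E\bigl[(\mu_A-\Lambda)(\sigma-N_A);\cE^c\bigr]
\le\E\bigl[Z_A(\sigma-N_A);\cE^c\bigr].
\end{equation}
For $r\ge0$, define
\[
\psi_r(z)=\min\Bigl\{T,\ \frac{T^{2\eps}}{((|z|-r)^+)^2}\Bigr\},
\qquad\text{so that}\quad\int\psi_r=2rT+4T^{1/2+\eps}.
\]
If $n\le T$ and $|z|\le r+\delta_n$, then $n\le\psi_r(z)$. From now on let $r=\delta_{T/K}$. We claim that, on $\cG$,
\begin{equation}\label{eq:claim}
\sigma-N_A\le\sum_{c\ne A}\bigl\{\psi_0(\mu_c-\gamma_A)+\psi_r(\mu_c-\mu_A)\bigr\}.
\end{equation}
Note first that $\sigma-N_A\le T-N_A=\sum_{c\ne A}N_c$. If $\sigma=T$, then $\Lambda=\gamma_A$, and \eqref{eq:two} gives $N_c\le\psi_0(\mu_c-\gamma_A)$ for $c\ne A$. If $\sigma<T$, then $G_{A,\sigma}<\Lambda\le G_{A,\sigma-1}$, so $|\mu_A-\Lambda|\le\delta_\sigma$. There are then two cases.
\begin{itemize}
\item If $N_A\ge T/K$, then $|\mu_c-\mu_A|\le r+\delta_{N_c}$, so $N_c\le\psi_r(\mu_c-\mu_A)$ for all $c\ne A$.
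\item Otherwise, some $c\ne A$ has $N_c\ge T/K$. For this arm, $|\mu_c-\mu_A|\le r+\delta_\sigma$, so $\sigma\le\psi_r(\mu_c-\mu_A)$.
\end{itemize}
This proves \eqref{eq:claim}.

\paragraph{Step 4: the contribution of $\cE^c$.}
On $\cE^c$, a single arm $e$ is pulled from round $t_0$ to round $t_1$ without reaching a renewal time. With $n=N_e(t_0)\le t_0$, this gives $g_{e,t_0}\le g_{e,n}=g_{e,n+t_1-t_0}$. Hence $\cE^c\cap\cG\subset\bigcup_eF_e$, where
\[
F_e=\{g_{e,t_0}\le\mu_e+\delta_{t_1-t_0}\}.
\]
The event $F_e$ depends on arm $e$ only. By \eqref{eq:early},
\[
\P(F_e)\lesssim\sqrt{t_0/T}+t_0/t_1\lesssim T^{-1/20}.
\]

We split the right-hand side of \eqref{eq:over} according to the position of $Z_A$ relative to $y=T^{-1/2+1/60}$. For $Z_A>y$, use \eqref{eq:claim}, sum over the possible values $a$ of $A$, and integrate out $\mu_c$. This part is
\[
\lesssim\sqrt T\sum_a\E[Z_a;Z_a>y]\lesssim\frac{\sqrt T}{Ty}=T^{-1/60}.
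\]
For $0<Z_A\le y$, we have $|\gamma_A-\mu_A|\le y$. By \eqref{eq:claim}, this part is at most
\[
2y\sum_e\sum_{a\ne c}\E\bigl[\psi_{r+y}(\mu_c-\mu_a);F_e\bigr].
\]
At least one of $a$ and $c$ differs from $e$, and we integrate out its mean. The result is
\[
\lesssim y\cdot Ty\cdot T^{-1/20}=T^{-1/60}.
\]
Both terms of \eqref{eq:surgery} are thus $\lesssim T^{-1/60}$, uniformly in $\pi$. \qed

\subsection{Proof of Fact~\ref{fact2}}

Write $n_a=N_a(t_0)$. Let $\ell$ be the most pulled arm at time $t_0$; it is a survivor, with $n_\ell\ge t_0/K$. Put
\[
\eta=\delta_{t_0/K},\qquad\lambda=\hmu_\ell(t_0)-\eta,\qquad\kappa=\sqrt{BT}/t_0\lesssim T^{-1/25}.
\]
On $\cG$ we have $\mu_\ell-2\eta\le\lambda\le\mu_\ell$.

Let $\pi$ follow $\pi^G$ for $t_0$ rounds, and modify it as follows. Whenever it later asks for a retired arm, pull $\ell$ instead and ignore the reward. Then pass to $\pi$ a reward simulated from the current predictive law of the retired arm. Given $\cF_{t_0}$ the arms are independent, so the joint law of the requests and of the survivors' distributions is unchanged. The new policy belongs to the class defining $J_1$. Its loss relative to $\pi$ is
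\[
\sum_c\E\bigl[(\mu_c-\mu_\ell)(N_c^\pi-n_c);\,n_c<B\bigr].
\]
On $\cG$ we may replace $\mu_\ell$ by $\lambda$. For pull number $k+1$ of arm $c$, write $\mu_c-\lambda=(\mu_c-g_{c,k})+(g_{c,k}-\lambda)$. By optional sampling and $W\ge0$, the term of index $c$ is at most
\begin{equation}\label{eq:retire}
\E\bigl[W_{c,n_c};\,n_c<B\bigr]
+\E\Bigl[\sum_{k=n_c}^{T-1}(g_{c,k}-\lambda)^+;\,n_c<B\Bigr].
\end{equation}

Consider the first expectation. The variable $W_{c,n_c}$ vanishes unless $c=A_{t_0}$ and $n_c$ is not a renewal time. In that case $\ell\ne A_{t_0}$, so $|\mu_\ell-\Lambda_{t_0}|\le\eta$ by \eqref{eq:two}. Each charge $g_{c,k}$ in the sum of Lemma~\ref{lem:weber}(ii) equals $\Lambda_{t_0}=g_{c,n_c}\ge g_{c,B}$. The first expectation in \eqref{eq:retire} is therefore at most
\[
\sum_{k<T}\sum_{a\ne c}\E\bigl[(\mu_c-g_{c,B})^+;\,|\mu_a-g_{c,k}|\le\eta\bigr]
\lesssim T\eta\,\E(\mu_c-g_{c,B})^+ ,
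\]
where we integrated out $\mu_a$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:ucb},
\[
\E(\mu_c-g_{c,B})^+\le\bigl(\E Z_c^2\;\P\{g_{c,B}\le\mu_c\}\bigr)^{1/2}\lesssim T^{-1/2}(B/T)^{1/4}.
\]
So the first expectation is $\lesssim\kappa^{1/2}$.

Consider now the second one. For $k\ge n_c$, \eqref{eq:one} gives $g_{c,k}\le\Lambda_{t_0}\le\mu_\ell+\eta$. A nonzero term is thus at most $3\eta$, and requires $|\mu_\ell-g_{c,k}|\le2\eta$. Since $n_c<B$, it also requires
\[
g_{c,B}\le\mu_\ell+\eta\le g_{c,k}+3\eta\le\mu_c+\delta_{k+1}+3\eta .
\]
We use this last condition for $k\ge B$ only. Summing over the possible labels of $\ell$, integrating out its mean, and applying \eqref{eq:early}, we find that the second expectation is
\[
\lesssim\eta^2\Bigl(B+\sum_{k=B}^{T-1}\Bigl\{\sqrt{\frac BT}+\frac Bk+\frac B{t_0}\Bigr\}\Bigr)
\lesssim\kappa+\kappa^2 .
\]
Hence $J_0-J_1\lesssim\kappa^{1/2}\lesssim T^{-1/50}$. \qed

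\subsection{Proof of Fact~\ref{fact3}}

Suppose that $S>0$, and let $a$ and $c$ be the best and the worst survivor. By \eqref{eq:one}, $S=\mu_a-\mu_c\le Z_a+\delta_B$ on $\cG$. Integrating out $\mu_c$,
\[
m\,\E[S]\lesssim m\sum_a\E(Z_a+\delta_B)^2\lesssim m/B\lesssim T^{-1/50}.
\]

On $\Omega_3\cap\cG$, consider the arms with at least $m/K$ pulls at time $t_0$; they include the survivors. Let $a$ be the best of them, let $c,e$ be two others, and put $\delta=\delta_{m/K}$. By \eqref{eq:one}, both $S$ and $\mu_a-\mu_c$ lie in $[0,Z_a+\delta]$.

Moreover, $|\mu_c-\mu_e|\le2\delta$. If $a=A_{t_0}$, this follows from \eqref{eq:two}. Otherwise $\mu_a\le\Lambda_{t_0}+\delta$ by \eqref{eq:two}, while $\mu_c$ and $\mu_e$ lie between $\Lambda_{t_0}-\delta$ and $\mu_a$ by \eqref{eq:one}. Summing over the labels and integrating out first $\mu_e$ and then $\mu_c$,
\[
T\,\E[S;\Omega_3]\lesssim T\delta\sum_a\E(Z_a+\delta)^2\lesssim Tm^{-3/2}\lesssim T^{-1/20}.
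\]
This proves Fact~\ref{fact3} and completes the proof of Theorem~\ref{thm:generic}. \qed

\section{Proof of Theorem~\ref{thm:index}}\label{app:B}

\subsection{Monotonicity of two-armed decisions}

\begin{lemma}\label{lem:mono}
The function $\Delta_h((n,x),(n',x'))$ is nondecreasing in $x\in\cX_n$. It is nonincreasing and continuous in $x'\in\cX_{n'}$.
\end{lemma}

\begin{proof}
We adapt the recursion of \citet{Ber72}. Let $k=\min(m,h)$ and $k'=\min(m,h-k)\le k$. By definition,
\begin{align*}
V_{h-k}(s_+,s')&=Q_{h-k}(s',s_+)+\Delta_{h-k}(s_+,s')^+,\\
V_{h-k}(s,s'_+)&=Q_{h-k}(s,s'_+)+\Delta_{h-k}(s,s'_+)^- .
\end{align*}
Insert these in $Q_h(s,s')$ and $Q_h(s',s)$, and expand $Q_{h-k}$. The term $\E V_{h-k-k'}(s_+,s'_+)$ occurs in both, and cancels. This leaves
\[
\Delta_h(s,s')=(k-k')\bigl(\bar\mu(s)-\bar\mu(s')\bigr)
+\E\,\Delta_{h-k}(s_+,s')^+-\E\,\Delta_{h-k}(s,s'_+)^- .
\]
The posterior increases with $x$ in the likelihood ratio order, and $\nu^\mu$ increases stochastically with $\mu$. So $\bar\mu(s)$ is nondecreasing in $x$, and the empirical mean in $s_+$ is stochastically nondecreasing in $x$. Both monotonicity claims follow by induction on $h$, starting from $\Delta_0=0$.

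Each $Q_h$ is a supremum of expected payoffs that are bounded, given the two means, by $h(|\mu|+|\mu'|)$. It is therefore continuous in either posterior for the total variation norm with weight $1+|\mu|$. The posterior is continuous in $x'$ for this norm by dominated convergence, because $e^{n'x'\theta}\le e^{n'x_0\theta}+e^{n'x_1\theta}$ for $x_0\le x'\le x_1$.
\end{proof}

\subsection{The indices implement a block strategy}

The policy $\pi^U$ follows $\pi^G$ for $t_0$ rounds. It never pulls a retired arm afterwards, since such an arm has index $-\infty$ and loses every tie with a survivor.

Suppose that there is a runoff. The retired arms then have fewer than $m$ pulls in total. A survivor whose count is not a multiple of $m$ has index $+\infty$. A survivor whose count $n$ is a multiple of $m$ can have index $+\infty$ only if $n<n'$. It is then the less pulled of the two, and loses the tie. So $\pi^U$ completes its blocks, and plays a block strategy.

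When both counts are multiples of $m$, the number $n'$ computed by each survivor is exactly the count of the other. Let their states be $s=(n,x)$ and $s'=(n',x')$, and let $h=T-t$.
\begin{itemize}
\item If $n=n'$, an arm with the larger empirical mean is selected. This is optimal by Lemma~\ref{lem:mono}, because $\Delta_h(s,s)=0$.
\item If $n<n'$, the second arm is selected exactly when $x'\ge u_h(n,x,n')$. By Lemma~\ref{lem:mono}, this is equivalent to $\Delta_h(s,s')\le0$.
\end{itemize}
Thus, in a runoff, $\pi^U$ plays a block strategy that is optimal when both arms have prior density $\bar p$. If the priors are identical, $\pi^U$ is an instance of Algorithm~\ref{alg:generic}, and Theorem~\ref{thm:index} follows from Theorem~\ref{thm:generic}.

\subsection{Unequal priors}

Let $\pi$ be the instance of Algorithm~\ref{alg:generic} that agrees with $\pi^U$ when there is no runoff. Fix two arms $a\ne c$, and let $\Omega_{ac}\in\cF_{t_0}$ be the event of a runoff between them. Put
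\[
Y=(\mu_a-\mu_c)\bigl(N_a^{\pi}-N_a^{\pi^U}\bigr)\ind_{\Omega_{ac}}.
\]
The difference $J(\pi)-J(\pi^U)$ is the sum of $\E Y$ over the unordered pairs, so it suffices to bound $\E Y$.

Let $\bar\P$ be the law obtained by giving both $a$ and $c$ the prior density $\bar p$, with the policies kept as they are. Put $w_a=p_a/\bar p\le K$, with $w_a=0$ where $\bar p=0$. Then
\[
\frac{\mathrm d\P}{\mathrm d\bar\P}=w:=w_a(\mu_a)\,w_c(\mu_c)\le K^2,
\qquad\bar\E[Y\mid\cF_{t_0}]\le0,
\]
the last inequality being the optimality just established. The average prior satisfies (A1). So on $\Omega_{ac}$, outside an event of negligible $\bar\P$-probability, $\hmu_a(t_0)$ and $\hmu_c(t_0)$ are within $\delta_B$ of $\mu_a$ and $\mu_c$. Let $\cC=\{|\hmu_a(t_0)-\hmu_c(t_0)|\le2\delta_B\}$.

On $\Omega_{ac}\setminus\cC$, let $Y'$ be $|\mu_a-\mu_c|$ times the number of pulls that $\pi^U$ gives to the worse arm after the initial rounding of the counts. Then $Y'\ge\max(Y,0)$. For the block strategy that always selects the arm with the larger empirical mean at time $t_0$, the same quantity is zero outside an event of negligible $\bar\P$-probability. By optimality, $\bar\E[Y';\Omega_{ac}\setminus\cC]$ is negligible. Since $w\le K^2$, the expectation $\E[Y;\cC^c]$ is bounded above by a negligible quantity.

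On $\cC$, let $\widehat w=w_a(\hmu_a(t_0))\,w_c(\hmu_c(t_0))$, which is nonnegative and $\cF_{t_0}$-measurable. Then $\bar\E[\widehat wY;\cC]\le0$, and hence
\[
\E[Y;\cC]\le\bar\E\bigl[|w-\widehat w|\,|Y|;\cC\bigr].
\]
Let $v(\mu)$ be the sum over all arms $e$ of the variation of $p_e$ on $[\mu-\delta_B,\mu+\delta_B]$, so that $\int v\le4KL\delta_B$. For $|\mu'-\mu|\le\delta_B$,
\[
\bar p(\mu)\,|w_a(\mu)-w_a(\mu')|\le|p_a(\mu)-p_a(\mu')|+K|\bar p(\mu)-\bar p(\mu')|\le2v(\mu).
\]
Outside the exceptional event, we therefore have on $\Omega_{ac}\cap\cC$
\[
|w-\widehat w|\le2K\Bigl(\frac{v(\mu_a)}{\bar p(\mu_a)}+\frac{v(\mu_c)}{\bar p(\mu_c)}\Bigr),
\qquad|Y|\le4T\delta_B\,\ind\{|\mu_a-\mu_c|\le4\delta_B\}.
\]
Integrating against $\bar p(\mu_a)\bar p(\mu_c)$ and using $\bar p\le L$ gives $\E[Y;\cC]\lesssim T\delta_B^3\lesssim T^{-2/25}$. Together with Theorem~\ref{thm:generic}, this proves Theorem~\ref{thm:index}. \qed

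\begin{thebibliography}{99}

\bibitem[Atsidakou et al.(2023)]{AKKCS23}
Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.

\bibitem[Berry(1972)]{Ber72}
Berry, D. A. (1972). A Bernoulli two-armed bandit. \emph{Ann. Math. Statist.} \textbf{43} 871--897.

\bibitem[Berry and Fristedt(1985)]{BF85}
Berry, D. A. and Fristedt, B. (1985). \emph{Bandit Problems: Sequential Allocation of Experiments}. Chapman and Hall, London.

\bibitem[Bradt et al.(1956)]{BJK56}
Bradt, R. N., Johnson, S. M. and Karlin, S. (1956). On sequential designs for maximizing the sum of $n$ observations. \emph{Ann. Math. Statist.} \textbf{27} 1060--1074.

\bibitem[Brown and Smith(2013)]{BS13}
Brown, D. B. and Smith, J. E. (2013). Optimal sequential exploration: Bandits, clairvoyants, and wildcats. \emph{Oper. Res.} \textbf{61} 644--665.

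\bibitem[Burnetas and Katehakis(1996)]{BK96}
Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. \emph{Adv. in Appl. Math.} \textbf{17} 122--142.

\bibitem[Capp\'e et al.(2013)]{CGMMS13}
Capp\'e, O., Garivier, A., Maillard, O.-A., Munos, R. and Stoltz, G. (2013). Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Ann. Statist.} \textbf{41} 1516--1541.

\bibitem[Chang and Lai(1987)]{CL87}
Chang, F. and Lai, T. L. (1987). Optimal stopping and dynamic allocation. \emph{Adv. in Appl. Probab.} \textbf{19} 829--853.

\bibitem[Garivier et al.(2022)]{GHMS22}
Garivier, A., Hadiji, H., M\'enard, P. and Stoltz, G. (2022). KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. \emph{J. Mach. Learn. Res.} \textbf{23}.

\bibitem[Gittins(1979)]{Git79}
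Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{J. R. Stat. Soc. Ser. B} \textbf{41} 148--177.

\bibitem[Gore and Kalyanakrishnan(2026)]{GK26}
Gore, A. and Kalyanakrishnan, S. (2026). Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.

\bibitem[Guha and Munagala(2013)]{GM13}
Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

\bibitem[Kaufmann(2018)]{Kau18}
Kaufmann, E. (2018). On Bayesian index policies for sequential resource allocation. \emph{Ann. Statist.} \textbf{46} 842--865.

\bibitem[Lai(1987)]{Lai87}
Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} \textbf{15} 1091--1114.

\bibitem[Lai and Robbins(1985)]{LR85}
Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. in Appl. Math.} \textbf{6} 4--22.

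\bibitem[Lattimore(2016)]{Lat16}
Lattimore, T. (2016). Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. In \emph{Conference on Learning Theory}. arXiv:1511.06014.

\bibitem[Ni\~no-Mora(2011)]{Nin11}
Ni\~no-Mora, J. (2011). Computing a classic index for finite-horizon bandits. \emph{INFORMS J. Comput.} \textbf{23} 254--267.

\bibitem[Russo(2021)]{Rus21}
Russo, D. (2021). A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. \emph{Oper. Res.} \textbf{69}. arXiv:1904.04732.

\bibitem[Sellke and Valiant(2026)]{SV26}
Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

\bibitem[Thompson(1933)]{Tho33}
Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} \textbf{25} 285--294.

\bibitem[Weber(1992)]{Web92}
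Weber, R. (1992). On the Gittins index for multiarmed bandits. \emph{Ann. Appl. Probab.} \textbf{2} 1024--1033.

\bibitem[Whittle(1980)]{Whi80}
Whittle, P. (1980). Multi-armed bandits and the Gittins index. \emph{J. R. Stat. Soc. Ser. B} \textbf{42} 143--149.

\end{thebibliography}

\end{document}
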